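# Unsupervised Domain Adaptation with One Observable Source Subpopulation per Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsupervised domain adaptation when the population is divided by a label $Y$ with $K$ values and a background $A$, and an arbitrary set of these subpopulations is absent from the source. We use a standard model of spurious correlation, in which the label acts on the covariates through an unknown core feature. When the backgrounds overlap, we prove that the whole target distribution is identified if and only if each label is observed on at least one background. Thus $K$ subpopulations suffice, even if label and background coincide in the source and the target contains new backgrounds. No anchor set, parametric form or genericity condition is needed. A distribution matching estimator recovers all target predictive probabilities at the rate of $K$ ordinary binary regressions. It recovers all subpopulation proportions at the root-$n$ rate under a second-order condition on the nuisance estimates. We also determine exactly which patterns of missingness permit identification without overlap, and in generic additive energy models.

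**Key Words:** Unsupervised domain adaptation, Structured missingness, Spurious correlation, Identification, Distribution matching

## 1 Introduction

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to predict labels in the target. Often each observation has a background $A$ as well as a label $Y$. In the Waterbirds dataset (Sagawa et al., 2020), $Y$ is the type of bird and $A$ is the scenery onto which the bird is pasted. Data collection can leave some combinations of $Y$ and $A$ out of the source altogether.

Ying et al. (2026) formulated this problem for binary $Y$ and $A$, with three of the four subpopulations observed. They expressed the target predictive probabilities through the target subpopulation proportions. The proportion of the missing subpopulation is taken as known or referred to an anchor set condition, and their error bounds concern the background on which nothing is missing. They leave open the case where a missing subpopulation is accompanied by a new target background.

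We address the general question behind their work: *how much of the source can be missing?* Suppose that every source waterbird is on water and every source landbird is on land. The source then cannot distinguish the bird from the scenery, and the target has no labels. We show that even this problem can be solved, for any number of labels and backgrounds.

The idea is to compare the two domains on a fixed background. There they differ only in their label frequencies, so the optimal source-versus-target classifier ignores the background. We take one such classifier for each label and evaluate all of them on every observation. A Perron–Frobenius argument shows that their outputs retain all the label information in the core feature. In these $K$ coordinates, the problem becomes ordinary label shift with no missing class.

Our contributions are as follows.

- For overlapping backgrounds, one observed subpopulation per label is necessary and sufficient for identification (Theorem 1). Within the core feature model, this settles the new-background problem of Ying et al. (2026). Continuous backgrounds are also covered.
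- We classify the identifying patterns under two weaker models. One drops overlap (Theorem 2). The other keeps only a product form for the densities (Theorem 3).
- We give an estimator built from regression fits and a quadratic program. We prove finite-sample bounds and asymptotic normality that cover every missing subpopulation (Theorem 4).

## 2 Related Work

**Missing classes.** On a single background, one missing label gives a problem of novelty detection or open set label shift (Blanchard et al., 2010; Garg et al., 2022). Identification is usually obtained from irreducibility or anchor sets (Ramaswamy et al., 2016), or from a parametric density ratio (Liu et al., 2025). These conditions cannot assign names to two labels missing from the same background. We use the information shared between backgrounds instead.

**Spurious correlation and invariant features.** Our core feature model is that of Makar et al. (2022), and it corresponds to the anti-causal, purely spurious case of Veitch et al. (2021). Makar et al. require every subpopulation to occur in the source. Methods based on conditionally invariant components (Gong et al., 2016; Wu et al., 2023) search for a representation whose class-conditional laws agree across domains. We give such a representation in closed form. Tasche (2017) and Eastwood et al. (2023) adapt to a new domain once an invariant likelihood ratio or predictor is available, whereas obtaining one is the main difficulty here. For complete spurious correlation, Lee et al. (2023) and Pagliardini et al. (2023) use unlabeled data to generate diverse predictors, and further supervision is needed to choose among them.

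**Compositional generalization.** The closest result on many missing subpopulations is due to Mahajan et al. (2025). For additive energy distributions, they show that source data extrapolate exactly to the discrete affine hull of the observed combinations. With $K$ labels and $L$ backgrounds, full extrapolation needs a connected bipartite graph of observed combinations, hence at least $K+L-1$ of them. The target proportions must also be supplied. We show that unlabeled target data with recorded backgrounds remove both requirements.

**Techniques.** Roberts et al. (2022) use domain discriminators as a representation under latent label shift, with anchor conditions and no background effect. Kernel matching of class proportions is due to Zhang et al. (2013) and Iyer et al. (2014). Our bias correction is the usual one-step construction (Chernozhukov et al., 2018). Theorem 2 uses the set of attainable power vectors from the comparison of experiments (Blackwell, 1953). Theorem 3 reduces our problem to projective reconstruction in computer vision, where the generic dichotomy between one and two solutions is due to Hartley and Schaffalitzky (2009); see also Ito et al. (2020). We derive the version we need under explicit conditions.

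## 3 Problem Setup and Notation

Let $Y\in\{1,\dots,K\}$ with $K\ge2$, let $A\in\{1,\dots,L\}$, and let $X\in\mathbb R^d$. We observe $(X,Y,A)$ in the source ($R=1$) and $(X,A)$ in the target ($R=0$). Write
$$\alpha_{ya}=\mathrm{pr}(Y=y,A=a\mid R=1),\qquad \beta_{ya}=\mathrm{pr}(Y=y,A=a\mid R=0).$$
All $\beta_{ya}$ are positive. The *pattern* is the set $\mathcal E=\{(y,a):\alpha_{ya}>0\}$.

Let $p_{ya}$ be the target density of $X$ given $(Y,A)=(y,a)$, with respect to some $\sigma$-finite measure. As in Ying et al. (2026), the source density is also $p_{ya}$ whenever $(y,a)\in\mathcal E$. Define
$$\Pi_{ay}=\mathrm{pr}(Y=y\mid A=a,R=0),\qquad q_a=\sum_y\Pi_{ay}p_{ya},\qquad \eta_{ya}=\Pi_{ay}p_{ya}/q_a ,$$
and write $\Pi_a$ for row $a$ of $\Pi$. The background-specific predictive probability is $\eta_{ya}(x)$. The overall one is $\sum_a\eta_{ya}(x)\,\mathrm{pr}(A=a\mid x,R=0)$.

A *model* is a target law of $(X,Y,A)$. Two models are *equivalent* if they have the same target law of $(X,A)$ and the same $p_{ya}$ for all $(y,a)\in\mathcal E$. A model is *identified* within a class if no other member of the class is equivalent to it.

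Some link between backgrounds is indispensable, since otherwise the labels on a new background could be permuted freely.

**Assumption 1 (core feature).** There is an unknown measurable map $\Phi$ such that $U=\Phi(X)$ satisfies the following in the target.

(a) $U\perp A\mid Y$, and the laws $\mu_y$ of $U$ given $Y=y$ are linearly independent.

(b) $Y\perp X\mid (U,A)$.

Thus the object $U$ is drawn according to its label, and $X$ is produced from $U$ and $A$ by an arbitrary random mechanism that leaves $U$ recoverable. Linear independence is needed to identify $\Pi$ even when nothing is missing. Put
$$\mu=\sum_y\mu_y,\qquad \rho_y=d\mu_y/d\mu,\qquad r(x)=\rho\{\Phi(x)\},$$
where $\rho=(\rho_1,\dots,\rho_K)^{\rm T}$ takes values in the probability simplex.

**Assumption 2 (overlap).** The densities $q_1,\dots,q_L$ are positive on a common set $\mathcal X$ and vanish outside it.

This assumption concerns only the observable target law of $(X,A)$. Table 1 summarizes our identification results.

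**Table 1.** Patterns that identify the target law.

| Class of models | Necessary and sufficient condition |
|---|---|
| Core feature with overlap | Every label occurs in $\mathcal E$. |
| Core feature without overlap | Each background lacks at most one label. Moreover, some background lacks none, or at least $\min(K,3)$ different labels are lacked. |
| Additive energy, generic | Every label and background occurs in $\mathcal E$, and $\mathcal E$ is not a perfect matching with $K\ge3$. |

## 4 Proposed Methodology

### 4.1 The naive benchmarks

Three natural approaches fail when $Y=A$ in the source. The source classifier uses the background as a proxy for the label. A penalty enforcing $U\perp A\mid Y$ on the source is vacuous, because $A$ is constant given $Y$. Finally, adapting separately on each background cannot distinguish the $K-1$ labels missing there when $K\ge3$.

### 4.2 Model adaptation from source to target

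Suppose that every label occurs in $\mathcal E$. For each $y$, fix a background $a(y)$ with $(y,a(y))\in\mathcal E$. These backgrounds need not be distinct. Define the observable density ratios
$$k(x)=\{k_1(x),\dots,k_K(x)\}^{\rm T},\qquad k_y(x)=\frac{p_{y,a(y)}(x)}{q_{a(y)}(x)}.$$
Let $\lambda_y$ be the law of the *whole vector* $k(X)$ in the source subpopulation $(y,a(y))$, and let $\lambda=\sum_y\lambda_y$. Let $P$ be the $K\times K$ stochastic matrix with entries $P_{yz}=\Pi_{a(y),z}$.

**Proposition 1.** *Under Assumptions 1 and 2, the following statements hold.*

*(i) For every $(y,a)$, observed or not, the law of $k(X)$ under $p_{ya}$ is $\lambda_y$. These $K$ laws are linearly independent, so $\Pi_a$ is the unique solution of*
$$\mathrm{Law}\{k(X)\mid A=a,R=0\}=\sum_y\Pi_{ay}\lambda_y. \tag{1}$$

*(ii) Almost everywhere on $\mathcal X$, we have $r_y(x)=(d\lambda_y/d\lambda)\{k(x)\}$, and $r(x)$ is the unique probability vector satisfying*
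$$r(x)=\mathrm{diag}\{k(x)\}\,P\,r(x). \tag{2}$$

*(iii) The target predictive probabilities are*
$$\eta_{ya}(x)=\frac{\Pi_{ay}r_y(x)}{\sum_z\Pi_{az}r_z(x)}. \tag{3}$$

The proofs for this section are given in Appendix A.1.

### 4.3 Model identification considerations

Our main result follows from Proposition 1.

**Theorem 1.** *Consider the class of models satisfying Assumptions 1 and 2. If every label occurs in $\mathcal E$, then every model in the class is identified. If some label does not occur, then no model in the class is identified.*

Hence all but $K$ of the $KL$ subpopulations may be missing, whatever the dimension of $X$ or $U$.

**Remark 1 (continuous backgrounds).** The sufficiency statement also holds when $A$ takes values in a standard Borel space. We then assume that the densities are jointly measurable, that all $\Pi_{ay}$ are positive, and that the source law of $A$ is absolutely continuous with respect to its target law. In the source, $Y$ may be a deterministic function of $A$.

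Overlap fails when the background can be read perfectly from $X$. The next theorem describes exactly what remains possible.

**Theorem 2.** *Consider the class of models satisfying Assumption 1 with $U=\Phi(X,A)$, without Assumption 2. Every model in this class is identified if and only if both of the following hold:*

*(i) each background lacks at most one label in $\mathcal E$;*

*(ii) some background lacks no label, or at least $\min(K,3)$ different labels are each lacked by some background.*

*The same equivalence holds if $U$ must be a function of $X$ alone.*

**Remark 2.** The pattern of Ying et al. (2026) satisfies these conditions. Code $Y$ and $A$ by $0$ and $1$, with $(1,1)$ missing. Then $q_1-p_{01}=\Pi_{11}(p_{11}-p_{01})$. Sufficiency of $U$ gives $\|p_{1a}-p_{0a}\|_1=\|\mu_1-\mu_0\|_1$ for both backgrounds. Therefore
$$\frac{\beta_{11}}{\beta_{01}+\beta_{11}}=\frac{\|q_1-p_{01}\|_1}{\|p_{10}-p_{00}\|_1}. \tag{4}$$
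This supplies the proportion needed in their prediction formula, with neither anchor sets nor overlap.

We next keep overlap but drop the invariance of the law of $U$. An *additive energy model* (Mahajan et al., 2025) has
$$\Pi_{ay}\,p_{ya}(x)=M_{ay}\,r_y(x)\,g_a(x), \tag{5}$$
where $M$ is a positive matrix and the $r_y$ and $g_a$ are now arbitrary positive functions on a common support. We call the model *generic* if two conditions hold.

- **(G1)** No nonzero homogeneous polynomial vanishes at $r(X)$ almost surely.
- **(G2)** No $2\times2$ minor of $M$ is zero.

For example, (G1) holds if $(r_2/r_1,\dots,r_K/r_1)(X)$ has a Lebesgue density. Condition (G2) says that no odds ratio between $Y$ and $A$, given $X$, equals one. The pattern is a *perfect matching* if $L=K$ and, after renumbering, $\mathcal E=\{(y,y):1\le y\le K\}$.

**Theorem 3.** *Consider a generic model within the class of all additive energy models.*

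*(i) If some label or background does not occur in $\mathcal E$, the model is not identified.*

*(ii) If all of them occur, and $\mathcal E$ is not a perfect matching with $K\ge3$, the model is identified.*

*(iii) If $\mathcal E$ is a perfect matching with $K\ge3$, at most one other model is equivalent to it. There is exactly one if $M_{12}M_{23}M_{31}\ne M_{21}M_{32}M_{13}$.*

Part (ii) allows the graph of observed combinations to have any number of connected components. The second solution in part (iii) replaces $M$ by its transpose.

### 4.4 Estimating parameters of interest

We return to the setting of Proposition 1. Define the observable indicators
$$S_y=I\{R=1,Y=y,A=a(y)\},\qquad T_a=I(R=0,A=a),\qquad D_y=S_y+T_{a(y)}.$$
Let $V$ range over $S_1,\dots,S_K,T_1,\dots,T_L$, and let $E$ denote expectation under the pooled law of the two domains. Put
$$\kappa_y(x)=\frac{E(S_y\mid x)}{E(D_y\mid x)},\qquad \omega_{Vy}(x)=\frac{E(V\mid x)}{E(D_y\mid x)},\qquad c_y=\frac{E\,T_{a(y)}}{E\,S_y}.$$
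The function $\kappa_y$ is the binary regression of $S_y$ on $X$ among observations with $D_y=1$. Bayes' rule gives $k_y=c_y\kappa_y/(1-\kappa_y)$, so $\kappa$ is a one-to-one transformation of $k$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|w-w'\|^2/2)$ on $\mathbb R^K$, with feature map $\varphi$. With $\theta_V=E[V\varphi\{\kappa(X)\}]/EV$, Proposition 1(i) gives
$$\theta_{T_a}=\sum_y\Pi_{ay}\theta_{S_y}. \tag{6}$$

We fit $\widehat\kappa$ and $\widehat\omega$ on an auxiliary sample. Let $\widehat E$ be the average over $n$ further independent observations from the pooled law. Define
$$\widehat\psi_V=V\varphi\{\widehat\kappa(X)\}+\sum_y\widehat\omega_{Vy}(X)\{S_y-D_y\widehat\kappa_y(X)\}\,\partial_y\varphi\{\widehat\kappa(X)\},\qquad \widehat\theta_V=\frac{\widehat E\widehat\psi_V}{\widehat EV}. \tag{7}$$
The sum removes the first-order effect of estimating $\kappa$. The procedure uses a truncation level $b>0$, specified in Assumption 3 below.

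> **Algorithm 1.**
>
> 1. On the auxiliary sample, fit $\widehat\kappa_y\in[0,1]$ and $\widehat\omega_{Vy}\in[0,1/b]$ by any method.
> 2. Compute $\widehat\theta_V$ from (7), and set $\widehat c_y=\widehat ET_{a(y)}/\widehat ES_y$.
> 3. For each $a$, let $\widehat\Pi_a$ minimize $\|\widehat\theta_{T_a}-\sum_y\pi_y\widehat\theta_{S_y}\|_{\mathcal H}$ over probability vectors $\pi$ with entries at least $b/2$.
> 4. Set $\widehat\beta_{ya}=\widehat\Pi_{ay}\widehat ET_a/\sum_{a'}\widehat ET_{a'}$ and $\widehat P_{yz}=\widehat\Pi_{a(y),z}$.
> 5. Set $\widehat k_y=\min\{\widehat c_y\widehat\kappa_y/(1-\widehat\kappa_y),1/b\}$. Let $\widehat r(x)$ be the unique probability vector that is an eigenvector of $\mathrm{diag}\{\widehat k(x)\}\widehat P$.
> 6. Obtain $\widehat\eta_{ya}$ by substituting $\widehat\Pi$ and $\widehat r$ in (3).

If $\widehat k(x)=0$, we take $\widehat r(x)$ uniform. If some $\widehat EV$ is zero, we return uniform estimates. Step 3 is a convex quadratic program in $K$ variables, whose coefficients are computed from the kernel and its derivatives.

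## 5 Theoretical Results

We use a quantitative version of the conditions in Section 3.

**Assumption 3.** For all $y$ and $a$, we have $\Pi_{ay}\ge b$, $ES_y\ge b$, and $E(T_a\mid X)\ge b$ almost surely. Moreover, $\|\sum_yv_y\mu_y\|_1\ge b\|v\|_2$ for all $v\in\mathbb R^K$.

Conditionally on the auxiliary sample, define the nuisance errors by
$$\varepsilon_\kappa^2=E\|\widehat\kappa(X)-\kappa(X)\|_2^2,\qquad \varepsilon_\omega^2=\max_{V,y}E\{\widehat\omega_{Vy}(X)-\omega_{Vy}(X)\}^2.$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold. For $\delta\in(0,1)$, let*
$$t=\sqrt{\log(2/\delta)/n},\qquad \Delta=\varepsilon_\kappa(\varepsilon_\kappa+\varepsilon_\omega)+t.$$
*There is a constant $C$, depending only on $(K,L,b)$, such that with probability at least $1-\delta$,*
$$\|\widehat\beta-\beta\|_1\le C\Delta,\qquad \max_{y,a}|\widehat\eta_{ya}(x)-\eta_{ya}(x)|\le C\{\|\widehat\kappa(x)-\kappa(x)\|_2+\Delta\} \tag{8}$$
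*for almost every $x\in\mathcal X$. On the same event, the target $L_2$ error of $\widehat\eta$ and the excess target error of the classifier $\arg\max_y\widehat\eta_{yA}(X)$ are at most $C(\varepsilon_\kappa+t)$.*

*For a fixed model, if $\varepsilon_\kappa+\varepsilon_\omega=o_p(1)$ and $\varepsilon_\kappa(\varepsilon_\kappa+\varepsilon_\omega)=o_p(n^{-1/2})$, then $\sqrt n(\widehat\beta-\beta)$ converges in distribution to a centered normal vector.*

The proof is given in Appendix A.2.

**Remark 3.** The prediction bound $C(\varepsilon_\kappa+t)$ holds even with $\widehat\omega\equiv0$, so the backgrounds need not be modeled. Also, $\kappa_y=r_y/\{r_y+c_y(Pr)_y\}$ is a smooth function of $r$. Suppose that $X\in[0,1]^d$, that $r$ lies in a Hölder ball of order $s$, and that the auxiliary sample has size $n$. Least squares over a sup-norm net of a Hölder ball then gives $\varepsilon_\kappa=O_p(n^{-s/(2s+d)})$. Thus $\widehat\eta$ attains the classical minimax rate for regression with fully labeled data (Stone, 1982), including on backgrounds where no label was seen.

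## 6 Synthetic Examples

Both examples are exact population calculations, with $Y$ and $A$ coded by $0$ and $1$.

**Complete spurious correlation.** Let $X\in\{0,1\}^2$, where $X_1=Y$ with probability $3/4$ and, independently, $X_2=A$ with probability $9/10$. The source is uniform on $\{Y=A\}$, and the target is uniform on all four subpopulations. The source Bayes rule predicts $X_2$ and has target error $1/2$. In contrast, $k_y(x)$ equals $3/2$ if $x_1=y$ and $1/2$ otherwise. Equation (1) returns $\Pi_{ay}=1/2$, and (2) gives $r=k/2$. The resulting rule predicts $X_1$ and has the optimal error $1/4$.

**The Gaussian design of Ying et al. (2026).** Here $p_{00},p_{10},p_{01},p_{11}$ are normal with covariance $I_4$ and means $e_1,e_2,e_3,e_4$. All four densities are positive, so there is no anchor set. Let $U=X_2-X_1$ when $A=0$, and $U=X_4-X_3$ when $A=1$. This statistic is sufficient on each background and has law $N(2Y-1,2)$ on both. Theorem 2 therefore applies, and (4) returns the correct value $1/2$.

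## 7 Discussions and Conclusions

With a core feature and overlapping backgrounds, the only obstacle to identification is a label that never appears in the source. The model can also be refuted by data: by (2), the vector $k(X)$ must lie on a hypersurface $\det\{I-\mathrm{diag}(k)P\}=0$.

Two requirements of Theorem 1 cannot be removed. Theorem 2 shows the effect of dropping overlap. The background must also be recorded in the target sample. In the first example of Section 6, exchanging the roles of $Y$ and $A$ changes neither the source law nor the target law of $X$.

Theorems 2 and 3 concern identification only. We have not optimized the constant in Theorem 4, and we do not claim semiparametric efficiency. Its sharp dependence on the degree of overlap, and the empirical performance of the method, remain to be studied.

## A Appendix

### A.1 Proofs and More Details in Section 4

**Lemma 1.** *Let $P$ be a $K\times K$ matrix with positive entries, and let $k$ be a nonzero vector with nonnegative entries. Exactly one probability vector, denoted $\mathrm{PF}(k,P)$, is an eigenvector of $\mathrm{diag}(k)P$. The map $\mathrm{PF}$ is Lipschitz on every compact set of such pairs.*

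*Proof.* Let $J$ be the support of $k$. The rows of $\mathrm{diag}(k)P$ outside $J$ vanish, and its $J\times J$ block is positive. If a probability vector $v$ is an eigenvector, then $Pv>0$. Its eigenvalue is therefore positive and its support is $J$. By the Perron–Frobenius theorem, $v$ is the normalized Perron vector of that block, extended by zeros. Conversely, this vector is an eigenvector.

The Perron root of the block is a simple, strictly dominant eigenvalue of the whole matrix. Such an eigenvalue stays simple and dominant under small perturbations, and its normalized eigenvector depends smoothly on the entries. Thus $\mathrm{PF}$ is locally Lipschitz, and hence Lipschitz on compact sets. ∎

**Proof of Proposition 1.** Assumption 1(a) and Bayes' rule give
$$\mathrm{pr}(Y=y\mid U,A=a,R=0)=\Pi_{ay}\rho_y(U)/\{\Pi\rho(U)\}_a.$$
By Assumption 1(b), this equals $\eta_{ya}(X)$, which proves (iii). Consequently,
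$$p_{ya}(x)/q_a(x)=r_y(x)/\{\Pi r(x)\}_a \tag{9}$$
for $q_a$-almost every $x$. By Assumption 2, this identity holds almost surely in every subpopulation, including those on other backgrounds.

Taking $a=a(y)$ in (9) gives $k(X)=\widetilde k(U)$, where $\widetilde k_y=\rho_y/(P\rho)_y$. The law of $k(X)$ under $p_{ya}$ is thus the image of $\mu_y$ under $\widetilde k$. It does not depend on $a$, so it equals $\lambda_y$.

The definition of $\widetilde k$ reads $\rho=\mathrm{diag}(\widetilde k)P\rho$, which is (2). Lemma 1 gives uniqueness and shows that $\rho=\mathrm{PF}(\widetilde k,P)$. Since $\lambda$ is the image of $\mu$ under $\widetilde k$, every Borel set $B$ satisfies
$$\lambda_y(B)=\int I(\widetilde k\in B)\,\rho_y\,d\mu=\int_B\mathrm{PF}_y(w,P)\,\lambda(dw).$$
Hence $d\lambda_y/d\lambda=\mathrm{PF}_y(\cdot,P)$, which completes (ii).

Finally, suppose that $\sum_yv_y\lambda_y=0$. Then $v^{\rm T}\mathrm{PF}(\cdot,P)=0$ $\lambda$-almost everywhere, so $v^{\rm T}\rho=0$ $\mu$-almost everywhere. Thus $\sum_yv_y\mu_y=0$, and $v=0$. Equation (1) is the law of total probability. ∎

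**Proof of Theorem 1.** Suppose that every label occurs. Equivalent models have the same $k$, the same $\lambda_y$, and the same left side in (1). By Proposition 1, they have the same $\Pi$, $r$ and $\eta$. They also share the law of $(X,A)$, so they coincide.

Suppose instead that label $j$ never occurs. Fix $i\ne j$. For small $\epsilon>0$, set
$$p'_{ja}=(1-\epsilon)p_{ja}+\epsilon p_{ia},\qquad \Pi'_{aj}=\frac{\Pi_{aj}}{1-\epsilon},\qquad \Pi'_{ai}=\Pi_{ai}-\epsilon\Pi'_{aj}$$
for all $a$, and leave everything else unchanged. All proportions stay positive, and every $q_a$ is preserved. The new model has the same $\Phi$ and the same law of $X$ given $(U,A)$, with $\mu_j$ replaced by $(1-\epsilon)\mu_j+\epsilon\mu_i$. It belongs to the class and is equivalent to the original model, but $\Pi'\ne\Pi$. ∎

**Proof of Remark 1.** Let $\alpha_y$ be the source law of $A$ given $Y=y$. Replace $k$ by the observable vector
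$$W_y(x)=\int\frac{p_{ya}(x)}{p_{ya}(x)+q_a(x)}\,\alpha_y(da).$$
Identity (9) holds for almost every target background. By Fubini's theorem, $W=F(r)$ almost everywhere, where
$$F_y(v)=\int\frac{v_y}{v_y+(\Pi v)_a}\,\alpha_y(da).$$
The map $F$ is continuous on the simplex by dominated convergence.

Suppose that $F(v)=F(v')$ with $v\neq v'$. Then $v$ and $v'$ have the same support. Let $y$ maximize $v'_y/v_y$ on this support, and call the maximum $h$. Positivity of $\Pi$ gives $(\Pi v')_a<h(\Pi v)_a$ for every $a$. Hence $F_y(v')>F_y(v)$, a contradiction.

Thus $F$ has a continuous inverse on its compact image. The arguments for (1), for the density formula for $r$, and for identification now apply with $F(\rho)$ in place of $\widetilde k$ and $F^{-1}$ in place of $\mathrm{PF}(\cdot,P)$. ∎

**Proof of Theorem 2.** *Sufficiency.* Define
$$Z=\Big\{\Big(\int f\,d\mu_1,\dots,\int f\,d\mu_K\Big)^{\rm T}:0\le f\le1\Big\}.$$
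This set is bounded and convex, and it contains the origin. Linear independence gives it a nonempty interior. The uniform distribution on $Z$ therefore has a positive definite covariance matrix $\Sigma$.

For each $a$, replacing the $\mu_y$ by the $p_{ya}$ leaves $Z$ unchanged. Indeed, on background $a$ a function of $U$ is a function of $X$. Conversely, by Assumption 1(b), $f(X)$ can be replaced by its target conditional expectation given $(U,A=a)$.

Take two equivalent models, and mark the quantities of the second by primes. Suppose that background $a$ lacks exactly the label $i$. Let $\Gamma_a$ be the identity matrix with row $i$ replaced by $\Pi_a$. The set $\Gamma_aZ$ is determined by $q_a$ and the $p_{ya}$ with $y\ne i$. Hence $\Gamma_aZ=\Gamma'_aZ'$. The matrix $J_a=(\Gamma'_a)^{-1}\Gamma_a$ agrees with $I$ outside row $i$, and
$$J_a\mathbf 1=\mathbf 1,\qquad \det J_a=\Pi_{ai}/\Pi'_{ai}>0,\qquad J_a\Sigma J_a^{\rm T}=\Sigma'. \tag{10}$$

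We use the following fact: if $N\Sigma N^{\rm T}=\Sigma$, $\mathrm{rank}(N-I)\le1$ and $\det N>0$, then $N=I$. Indeed, $\Sigma^{-1/2}N\Sigma^{1/2}$ is orthogonal and fixes a hyperplane pointwise. It is the identity or a reflection, and the determinant excludes a reflection.

We claim that $\Sigma'=\Sigma$. Condition (ii) leaves three cases.

1. Some background lacks no label. Then $Z=Z'$.
2. Three different labels are lacked. If $i$ is any of them, (10) shows that $\Sigma'$ and $\Sigma$ agree outside row and column $i$. Every entry avoids at least one of the three indices.
3. $K=2$, and backgrounds $a$ and $a'$ lack different labels. The matrix $N=J_{a'}^{-1}J_a$ preserves $\Sigma$, fixes $\mathbf 1$, and has positive determinant. By the fact above, $J_a=J_{a'}$. These matrices agree with $I$ outside different rows, so both equal $I$.

This proves the claim. Applying the same fact to each $J_a$ now gives $J_a=I$, that is, $\Pi_a=\Pi'_a$. On a background that lacks no label, this equality follows from linear independence. Finally, each missing density is determined by $\Pi_{ai}p_{ia}=q_a-\sum_{y\ne i}\Pi_{ay}p_{ya}$.

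*Necessity.* Suppose that background $a$ lacks two labels $i$ and $j$. Let $X=U\sim N(e_Y,I_K)$ on every background. Form a second model by exchanging the labels $i$ and $j$ on background $a$ only. It satisfies Assumption 1, with $\Phi'(\cdot,a)$ exchanging coordinates $i$ and $j$. The two models are distinct and equivalent.

Now suppose that (i) holds and (ii) fails, so each background lacks exactly one label. If it is always the same label, the construction in Theorem 1 applies. Otherwise $K\ge3$ and exactly two labels, say $1$ and $2$, are lacked. Write $i(a)\in\{1,2\}$ for the label lacked by $a$.

Give $\mathbb R^K$ the inner product in which $e_1,\dots,e_{K-1},\mathbf 1$ are orthonormal. Let $\nu$ be uniform on a closed ball centered at $\mathbf 1$ and contained in the open positive orthant. Let the first model have $U=X$, any positive $\Pi$, and densities $p_{ya}(x)=x_y$ with respect to $\nu$.

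Let $N$ rotate the plane spanned by $e_1,e_2$ through a small nonzero angle and fix the other basis vectors. Then $N\mathbf 1=\mathbf 1$, $N$ preserves $\nu$, and rows $3,\dots,K$ of $N$ are those of $I$. Let $H_2$ be $I$ with row $2$ replaced by row $2$ of $N$, and let $H_1=H_2N^{-1}$. Each $H_i$ fixes $\mathbf 1$ and agrees with $I$ outside row $i$. Both map $\nu$ to the same measure $\nu'$. Define
$$p'_{ya}(x)=(H_{i(a)}x)_y,\qquad \Pi'_a=\Pi_aH_{i(a)}^{-1},\qquad \Phi'(x,a)=H_{i(a)}x.$$
For a small angle, these are positive densities and positive probability vectors.

Under $p'_{ya}$, the core feature has law $u_y\,\nu'(du)$, which does not depend on $a$. These laws are linearly independent, and $\Phi'(\cdot,a)$ is invertible. The second model thus belongs to the class. It has $q'_a=q_a$ and $p'_{ya}=p_{ya}$ for $y\ne i(a)$, so it is equivalent to the first. It is distinct because $N_{21}\ne0$, and hence $H_2\ne I$.

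For the last assertion of the theorem, sufficiency passes to the smaller class. The counterexamples belong to that class once $A$ is appended to $X$. ∎

**Proof of Theorem 3.** For (i), suppose that label $j$ never occurs, and fix $i\ne j$. Replace $r_j$ by $r_j+\epsilon r_i$ and each $M_{ai}$ by $M_{ai}-\epsilon M_{aj}$, with $\epsilon>0$ small. If instead background $a$ never occurs, double $M_{a1}$ to obtain $M'$, and replace $g_a$ by $q_a/(M'r)_a$. Each change gives a distinct equivalent model.

Now suppose that all labels and backgrounds occur. Let the bipartite graph $\mathcal E$ have $m$ connected components, with label sets $\mathcal Y_j$ and background sets $\mathcal A_j$. Let $(M',r',g')$ be an equivalent model.

*Step 1: normalization.* For $(y,a)\in\mathcal E$, the function $(r'_y/r_y)(g'_a/g_a)$ is constant. Follow paths within each component, and absorb constant factors of $r'$ and $g'$ into $M'$. This gives positive functions $t_j$ such that
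$$r'_y=t_jr_y\quad(y\in\mathcal Y_j),\qquad g'_a=g_a/t_j\quad(a\in\mathcal A_j).$$
Choose any $a_i\in\mathcal A_i$ for $i=1,\dots,m$. Put $N_{ij}(r)=\sum_{y\in\mathcal Y_j}M_{a_iy}r_y$, and define $N'_{ij}(r)$ likewise from $M'$. The equalities $q'_{a_i}=q_{a_i}$ become
$$\sum_jN'_{ij}(r)\,t_j=t_i\sum_jN_{ij}(r). \tag{11}$$

*Step 2: a criterion for equality.* Suppose that there are $\gamma_i>0$ with
$$M'_{ay}=(\gamma_i/\gamma_j)M_{ay}\qquad(a\in\mathcal A_i,\ y\in\mathcal Y_j). \tag{12}$$
Then (11) reads $\sum_jN_{ij}(r)(t_j/\gamma_j-t_i/\gamma_i)=0$. At each $x$, take $i$ maximizing $t_i/\gamma_i$. Positivity of $N$ forces all these ratios to be equal. Hence $M'_{ay}r'_yg'_a=M_{ay}r_yg_a$, and the models coincide. This step does not use genericity.

*Step 3: principal minors.* By (11), the homogeneous polynomial $\det[\mathrm{diag}\{N(r)\mathbf 1\}-N'(r)]$ vanishes at $r(X)$ almost surely. By (G1), it vanishes identically.

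Choose any $y_j\in\mathcal Y_j$, and put $B_{ij}=M_{a_iy_j}$ and $B'_{ij}=M'_{a_iy_j}$. Substitute $r=\sum_js_je_{y_j}$ with all $s_j>0$. With $w_i=(Bs)_i/s_i$, we obtain $\det\{\mathrm{diag}(w)-B'\}=0$. Also $\det\{\mathrm{diag}(w)-B\}=0$, because that matrix annihilates $s$. Subtraction gives
$$\sum_{J\subsetneq\{1,\dots,m\}}\delta_J\prod_{i\in J}w_i=0,$$
where $\delta_J$ is, up to sign, the difference of the principal minors of $B'$ and $B$ on the complement of $J$.

Suppose that some $\delta_J$ is nonzero, and take such a $J$ maximal under inclusion. Set $s_i=\epsilon$ for $i\in J$ and $s_i=1$ otherwise. As $\epsilon\to0$, $\epsilon w_i$ has a positive limit for $i\in J$, and the other $w_i$ stay bounded. After multiplication by $\epsilon^{|J|}$, only the term indexed by $J$ has a nonzero limit. This is a contradiction. Thus $B$ and $B'$ have the same principal minors, for every choice of the $a_i$ and $y_j$.

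*Step 4: proof of (ii).* The minors of order one show that $M'=M$ on each block $\mathcal A_i\times\mathcal Y_i$. Those of order two give
$$(M'_{a_iy_j}/M_{a_iy_j})(M'_{a_jy_i}/M_{a_jy_i})=1\qquad(i\ne j).$$
The pairs $(a_i,y_j)$ and $(a_j,y_i)$ can be varied separately. Hence $M'=\ell_{ij}M$ on $\mathcal A_i\times\mathcal Y_j$, for positive constants with $\ell_{ii}=1$ and $\ell_{ij}\ell_{ji}=1$.

For distinct indices $1,j,l$, put
$$\tau=\ell_{1j}\ell_{jl}\ell_{l1},\qquad F_+=B_{1j}B_{jl}B_{l1},\qquad F_-=B_{1l}B_{lj}B_{j1}.$$
The minors of order three give $\tau F_++F_-/\tau=F_++F_-$. Therefore $\tau=1$ or
$$\tau=\frac{F_-}{F_+}=\frac{M_{a_1y_l}}{M_{a_1y_j}}\cdot\frac{M_{a_jy_1}}{M_{a_ly_1}}\cdot\frac{M_{a_ly_j}}{M_{a_jy_l}}. \tag{13}$$

If $\mathcal E$ is not a perfect matching, some component has two backgrounds or two labels. Number it $1$. By (G2), changing $a_1$ or $y_1$ changes the right side of (13), while $\tau$ stays fixed. Hence $\tau=1$ for all $j,l$, and (12) holds with $\gamma_j=\ell_{j1}$. If $m\le2$, the same choice gives (12) directly. Step 2 proves (ii).

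*Step 5: proof of (iii).* For a perfect matching, put $w_a(x)=\{Mr(x)\}_a/r_a(x)$. The positive matrix $\mathrm{diag}(w)^{-1}M$ has Perron root one. So does $\mathrm{diag}(w)^{-1}M^{\rm T}$, which has the same spectrum. Let $r^*(x)$ be the normalized Perron vector of the latter, and put $g_a^*=r_ag_a/r_a^*$. Then
$$r_a^*g_a^*=r_ag_a,\qquad g_a^*(M^{\rm T}r^*)_a=w_ar_ag_a=q_a.$$
Thus $(M^{\rm T},r^*,g^*)$ is an equivalent model.

Multiply (5) over $(a,y)=(1,2),(2,3),(3,1)$, and divide by its product over $(1,1),(2,2),(3,3)$. The result is $M_{12}M_{23}M_{31}/(M_{11}M_{22}M_{33})$. The stated inequality therefore makes the two models distinct.

To exclude a third model, we use the following theorem of Loewy (1986). Let $M$ be irreducible of order at least four. Suppose that for every partition of its indices into two sets of size at least two, one of the two off-diagonal blocks has rank at least two. Then every matrix with the same principal minors is diagonally similar to $M$ or $M^{\rm T}$.

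Positivity and (G2) give these hypotheses when $K\ge4$. When $K=3$, the two alternatives for $\tau$ in Step 4 give the same conclusion. Since $M$ and $M'$ are positive, the diagonal matrix can be taken positive. Step 2, applied to the original or the transposed model, completes the proof. ∎

### A.2 Proofs and More Details in Section 5

Throughout, $C$ denotes constants depending only on $(K,L,b)$. For $w\in[0,1]^K$, $c'\in[b/2,2/b]^K$, and a stochastic matrix $P'$ with entries at least $b/2$, define
$$k'_y=\min\{c'_yw_y/(1-w_y),1/b\},\qquad G(w,c',P')=\mathrm{PF}(k',P').$$
We take $G$ uniform when $k'=0$.

**Lemma 2.** *Under Assumptions 1–3, for almost every $x\in\mathcal X$ and all such $(w,c',P')$,*
$$\|G(w,c',P')-r(x)\|\le C\{\|w-\kappa(x)\|+\|c'-c\|+\|P'-P\|\}. \tag{14}$$
*Moreover, there is $\sigma=\sigma(K,L,b)>0$ such that $\|\sum_yv_y\theta_{S_y}\|_{\mathcal H}\ge\sigma\|v\|_2$ for all $v$.*

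*Proof.* We have $c_y\in[b,1/b]$ and $b\le(Pr)_y\le1$. Hence $k_y\le1/b$ and $\sum_yk_y\ge1$. The truncation defining $k'_y$ is active whenever $w_y\ge2/(2+b^2)$. Thus $k'$ is a Lipschitz function of $(w,c')$, and it equals $k(x)$ at $(\kappa(x),c)$.

If $\sum_yk'_y\ge1/2$, then (14) follows from Lemma 1 on a compact set depending only on $(K,b)$. Otherwise $\|k'-k(x)\|_1\ge1/2$, and (14) holds because its left side is bounded.

For the second claim, let $\|v\|_2=1$. Taking $(w,c',P')=(\kappa(x'),c,P)$ in (14) shows that $r$ is a $C$-Lipschitz function of $\kappa$ outside a null set. By Lipschitz extension, $v^{\rm T}r=f(\kappa)$ for a $C$-Lipschitz function $f:[0,1]^K\to[-1,1]$. Since $\mu$ has mass $K$,
$$\sum_yv_yE[f\{\kappa(X)\}\mid S_y=1]=\int(v^{\rm T}\rho)^2d\mu\ge\frac1K\Big(\int|v^{\rm T}\rho|\,d\mu\Big)^2\ge\frac{b^2}K.$$

The set of all such Lipschitz functions is compact in the supremum norm. Also, $\mathcal H$ is dense in the continuous functions on $[0,1]^K$ (Steinwart, 2001). A finite covering therefore gives a constant $C_0=C_0(K,L,b)$ such that each $f$ is uniformly within $b^2/(2K^{3/2})$ of some $h$ with $\|h\|_{\mathcal H}\le C_0$. As $\|v\|_1\le\sqrt K$, the reproducing property gives
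$$\Big\langle h,\sum_yv_y\theta_{S_y}\Big\rangle\ge\frac{b^2}{2K}.$$
We may take $\sigma=b^2/(2KC_0)$. ∎

**Proof of Theorem 4.** We condition on the auxiliary sample. Differentiating the Gaussian kernel gives, for directional derivatives along $v$,
$$\|\varphi\|_{\mathcal H}=1,\qquad \|\partial_v\varphi\|_{\mathcal H}=\|v\|_2,\qquad \|\partial_v^2\varphi\|_{\mathcal H}=\sqrt3\,\|v\|_2^2.$$

*Bound on the bias.* Conditioning on $X$ in (7), and using $\omega_{Vy}E(D_y\mid X)=E(V\mid X)$, we obtain
$$\begin{aligned}E\widehat\psi_V-E\{V\varphi(\kappa)\}={}&E\Big[E(V\mid X)\Big\{\varphi(\widehat\kappa)+\sum_y(\kappa_y-\widehat\kappa_y)\partial_y\varphi(\widehat\kappa)-\varphi(\kappa)\Big\}\Big]\\&+\sum_yE\big[(\widehat\omega_{Vy}-\omega_{Vy})E(D_y\mid X)(\kappa_y-\widehat\kappa_y)\partial_y\varphi(\widehat\kappa)\big].\end{aligned}$$
Taylor's theorem bounds the norm of the first term by $\varepsilon_\kappa^2$. The Cauchy–Schwarz inequality bounds that of the second by $K\varepsilon_\kappa\varepsilon_\omega$.

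*Bound on the sampling error.* We have $\|\widehat\psi_V\|_{\mathcal H}\le1+K/b$, so the expected norm of $(\widehat E-E)\widehat\psi_V$ is at most $C/\sqrt n$. McDiarmid's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_V\big\{\|(\widehat E-E)\widehat\psi_V\|_{\mathcal H}+|(\widehat E-E)V|\big\}\le Ct.$$
If this bound exceeds $b/2$, the finite-sample claims hold trivially with a larger constant, since the errors are bounded. Otherwise $\widehat EV\ge b/2$ for all $V$, and hence
$$\max_V\|\widehat\theta_V-\theta_V\|_{\mathcal H}\le C\Delta,\qquad \widehat c\in[b/2,2/b]^K,\qquad \|\widehat c-c\|\le Ct.$$

*Bound on the proportions.* Uniformly over probability vectors $\pi$, the objective in Step 3 of Algorithm 1 differs by at most $C\Delta$ from its population version. By (6), that version is $\|\sum_y(\Pi_{ay}-\pi_y)\theta_{S_y}\|_{\mathcal H}$. It vanishes at the feasible point $\Pi_a$, so its value at $\widehat\Pi_a$ is at most $C\Delta$. Lemma 2 gives $\|\widehat\Pi_a-\Pi_a\|_2\le C\Delta$. The target background frequencies have error at most $Ct$, which proves the first inequality in (8).

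*Bound on the predictions.* Apply (14) with $(w,c',P')=(\widehat\kappa(x),\widehat c,\widehat P)$. The denominator in (3) and its estimate are at least $b/2$, so the second inequality in (8) follows.

Both nuisance errors are bounded by constants, so $\Delta\le C(\varepsilon_\kappa+t)$. The target law of $X$ is at most $1/b$ times its pooled law. Integrating (8) therefore gives the $L_2$ bound. The conditional excess error of the plug-in classifier at $(x,a)$ is at most $2\max_y|\widehat\eta_{ya}(x)-\eta_{ya}(x)|$, which gives the classification bound.

*Asymptotic normality.* Let $\psi_V$ be $\widehat\psi_V$ evaluated at the true $\kappa$ and $\omega$. The derivative bounds give $E\|\widehat\psi_V-\psi_V\|_{\mathcal H}^2\le C(\varepsilon_\kappa^2+\varepsilon_\omega^2)=o_p(1)$. Chebyshev's inequality and the bias bound then yield
$$\widehat E\widehat\psi_V=\widehat E\psi_V+o_p(n^{-1/2}),\qquad E\psi_V=E\{V\varphi(\kappa)\}.$$
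By the central limit theorem in a separable Hilbert space, the averages $(\widehat E\widehat\psi_V,\widehat EV)_V$ are jointly asymptotically normal around their population values.

The Gram matrix of the $\theta_{S_y}$ is invertible by Lemma 2, and all entries of $\Pi$ exceed $b/2$. Near the population values, the inequality constraints in Step 3 are therefore inactive. There $\widehat\Pi_a$ solves a nonsingular least squares problem with one affine constraint. It follows that $\widehat\beta$ is a Fréchet differentiable function of these averages, equal to $\beta$ at their population values. The delta method completes the proof. ∎
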